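# A Short Convergence Proof for Proximity Control of Semi-Infinite Maximum Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apkarian, Noll and Prot proved that every accumulation point of their proximity control algorithm is critical. Their objective is the largest eigenvalue of a matrix $F(x,\omega)$, maximized over $\omega\in[0,\infty]$. They assume that $F$ and its first two $x$-derivatives are jointly continuous and that the initial level set is compact. We give a short, self-contained proof of this theorem. It bounds the proximity parameter from above for the entire run, and then obtains criticality from one inequality between function values. A separate argument gives the same conclusion when only $F$ and its first $x$-derivative are jointly continuous, with no assumption on level sets.

*Keywords:* Nonsmooth optimization, bundle method, proximity control, maximum eigenvalue function, semi-infinite problem, $H_\infty$-norm

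## 1. Introduction

In a nonconvex bundle method the proximity parameter has to rise when the local model is unreliable, and it is allowed to fall after a good step. Much of the length of a convergence proof comes from the possibility that it tends to infinity or to zero. For the algorithm of Apkarian, Noll and Prot [1] we shall see that, under their hypotheses, the first event cannot occur and the second needs no separate treatment.

The problem in [1], which comes from $H_\infty$-synthesis, is to minimize

$$f(x)=\max_{\omega\in[0,\infty]}\lambda_1\big(F(x,\omega)\big),\qquad x\in\mathbb R^n. \tag{1}$$

Here $F$ takes values in the space $\mathbb S^m$ of symmetric or Hermitian $m\times m$ matrices, and $\lambda_1$ is the largest eigenvalue. The operator $F$ is twice differentiable in $x$, and $F,F',F''$ are jointly continuous on $\mathbb R^n\times[0,\infty]$. The main result, [1, Theorem 9.1], says that if $\{f\le f(x^1)\}$ is compact, then every accumulation point $\bar x$ of the serious iterates satisfies $0\in\partial f(\bar x)$, where $\partial$ is the Clarke subdifferential. We prove this result, including finiteness of the inner loop, for the unmodified algorithm.

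The method descends from the spectral bundle method [9] and uses Kiwiel's aggregation [10]. The proof in [1] treats two kinds of infinite inner loop. It then shows that the aggregate subgradients tend to zero, by tracing a hypothetical bad subsequence back to the last doublings of the parameter. Finally it passes to the limit in a subgradient inequality, which requires a second limit point. The theory was extended to more general models and oracles in [15, 14, 6, 2]. There, small steps are still a concern: [6] caps the stored parameter by a safeguard rule, and [2] traces subsequences back to the last reduction of the trust region radius. The closest other algorithms are the composite bundle methods of Sagastizábal [17] and of de Oliveira and Royset [7]. The methods in [11, 12] for weakly convex functions use a known modulus of weak convexity instead.

Our proof needs no tracing back, no limit of subgradients and no chain rule. Its individual tools are known. The estimate behind Lemma 4.1 occurs in [1, Lemma 8.1], where it is used asymptotically. We use it as a threshold valid on the whole level set, as is customary for backtracking in Gauss–Newton methods [13]. The treatment of null steps is the convex argument of Correa and Lemaréchal [5]. Comparing the predicted decrease with a proximal value is also familiar from the convex case [16, 8]. What we add is the observation that these three short arguments, taken in this order, prove the whole theorem.

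Sections 2 and 3 collect the elementary estimates. Section 4 contains the threshold for the proximity parameter, and Section 5 states the algorithm. Sections 6 and 7 deal with the inner and the outer loop and complete the proof. Section 8, which is not needed for that proof, weakens the hypotheses.

## 2. Preparation

Let $S$ be the compact set of pairs $s=(\omega,Z)$ with $\omega\in[0,\infty]$, $Z\in\mathbb S^m$, $Z\succeq0$ and $\operatorname{Tr}Z=1$. Put $h_s(x)=\operatorname{Tr}(ZF(x,\omega))$. Then $f=\max_{s\in S}h_s$, so $f$ is locally Lipschitz. The local model of [1] is

$$\phi(z,x)=\max_{\omega}\lambda_1\big(F(x,\omega)+F'(x,\omega)(z-x)\big)=\max_{s\in S}\big[h_s(x)+\nabla h_s(x)^\top(z-x)\big].$$

It is convex in $z$, and $\phi(x,x)=f(x)$.

Until the end of Section 7 we assume that $K=\{x: f(x)\le f(x^1)\}$ is compact.

**Lemma 2.1.** *There are $L,M>0$ such that, for every $x\in K$, the function $\phi(\cdot,x)$ is $M$-Lipschitz on $\mathbb R^n$ and*

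$$|f(z)-\phi(z,x)|\le L\|z-x\|^2\qquad\text{whenever }\|z-x\|\le1. \tag{2}$$

**Proof.** By compactness, choose $M$ and $L$ with $\|\nabla h_s\|\le M$ and $\|\nabla^2h_s\|\le 2L$ at all points within distance $1$ of $K$, for all $s\in S$. The first bound gives the Lipschitz constant. By the second, $h_s(z)$ differs from its linearization at $x$ by at most $L\|z-x\|^2$. The same then holds for the maxima over $s$. $\square$

The only fact we need about the Clarke subdifferential [3] is that

$$f(z)\ge f(x)-o(\|z-x\|)\ \text{ as } z\to x\quad\Longrightarrow\quad 0\in\partial f(x). \tag{3}$$

Indeed, the premise gives $f^\circ(x;d)\ge\limsup_{t\downarrow0}\,(f(x+td)-f(x))/t\ge0$ for every $d$, and this is the definition of $0\in\partial f(x)$.

## 3. Tangent program

Fix $x\in K$. A *working model* at $x$ is any convex function $\phi_k:\mathbb R^n\to\mathbb R$ with $\phi_k\le\phi(\cdot,x)$. It is automatically $M$-Lipschitz. To see this, let $g\in\partial\phi_k(y)$. Then $\phi_k(y)+t\|g\|^2\le\phi(y+tg,x)\le\phi(y,x)+tM\|g\|$ for all $t>0$, whence $\|g\|\le M$.

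Given a proximity parameter $\delta_k>0$, the tangent program is

$$v_k=\min_{y\in\mathbb R^n}\ \phi_k(y)+\tfrac{\delta_k}{2}\|y-x\|^2 .$$

Its unique solution is the trial step $y^k$ (called $y^{k+1}$ in [1]). The *predicted decrease* is

$$\Delta_k=f(x)-\phi_k(y^k).$$

By optimality, $\delta_k(x-y^k)\in\partial\phi_k(y^k)$. Hence the *aggregate plane*

$$m_k(z)=\phi_k(y^k)+\delta_k(x-y^k)^\top(z-y^k)$$

lies below $\phi_k$. Completing the square gives

$$m_k(z)+\tfrac{\delta_k}{2}\|z-x\|^2=v_k+\tfrac{\delta_k}{2}\|z-y^k\|^2\qquad\text{for all }z. \tag{4}$$

**Lemma 3.1.** *We have*

$$\delta_k\|y^k-x\|\le M,\qquad \delta_k\|y^k-x\|^2\le\Delta_k, \tag{5}$$

*and, whenever $\|z-x\|\le1$,*

$$f(x)\le f(z)+\big(L+\tfrac{\delta_k}{2}\big)\|z-x\|^2+\Delta_k. \tag{6}$$

**Proof.** The first inequality in (5) bounds the subgradient $\delta_k(x-y^k)$. The second is $m_k(x)\le\phi(x,x)=f(x)$. For (6), use minimality of $y^k$ to write

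$$f(x)-\Delta_k=\phi_k(y^k)\le v_k\le\phi(z,x)+\tfrac{\delta_k}{2}\|z-x\|^2,$$

and apply (2). $\square$

By (5), $\Delta_k\ge0$. By (6) and (3), $\Delta_k>0$ unless $x$ is critical.

## 4. Management of the proximity parameter

Fix $0<\gamma<\widetilde\gamma<\Gamma<1$. At a noncritical point $x\in K$, the trial step is judged by the quotients

$$\rho_k=\frac{f(x)-f(y^k)}{\Delta_k},\qquad \widetilde\rho_k=\frac{f(x)-\phi(y^k,x)}{\Delta_k}.$$

The step is accepted if $\rho_k\ge\gamma$. The parameter is doubled if $\rho_k<\gamma$ and $\widetilde\rho_k\ge\widetilde\gamma$, and it is never increased otherwise. Subtracting these two inequalities shows that a doubling requires

$$(\widetilde\gamma-\gamma)\Delta_k<f(y^k)-\phi(y^k,x). \tag{7}$$

**Lemma 4.1.** *If $\delta_k$ is doubled, then $\delta_k<T:=\max\{M,\ L/(\widetilde\gamma-\gamma)\}$.*

**Proof.** We may assume $\delta_k\ge M$, so that $\|y^k-x\|\le1$ by (5). Then (5), (7) and (2) give

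$$(\widetilde\gamma-\gamma)\,\delta_k\|y^k-x\|^2\le(\widetilde\gamma-\gamma)\Delta_k<L\|y^k-x\|^2 .$$

Therefore $\delta_k<L/(\widetilde\gamma-\gamma)$. $\square$

The threshold $T$ depends neither on $x\in K$ nor on the working model.

## 5. The algorithm

Choose $x^1$ and $\delta^0>0$. Put $j=1$ and set the memory element to $\delta^+=\delta^0$.

1. **Outer loop.** Stop if $0\in\partial f(x^j)$. Otherwise put $x=x^j$, $k=1$, $\delta_1=\delta^+$, and choose a working model $\phi_1$ at $x$.
2. **Trial step.** Solve the tangent program to obtain $y^k$.
3. **Serious step.** If $\rho_k\ge\gamma$, put $x^{j+1}=y^k$. Put $\delta^+=\delta_k/2$ if $\rho_k>\Gamma$, and $\delta^+=\delta_k$ otherwise. Increase $j$ and return to step 1.
4. **Null step.** If $\rho_k<\gamma$, choose a working model $\phi_{k+1}$ at $x$ with
$$\phi_{k+1}(y^k)=\phi(y^k,x)\quad\text{(cutting plane)},\qquad \phi_{k+1}\ge m_k\quad\text{(aggregation)}.$$
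5. **Proximity control.** Put $\delta_{k+1}=2\delta_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\delta_{k+1}=\delta_k$ otherwise. Increase $k$ and return to step 2.

Every run of the algorithm in [1, Section 7] is a run of this one. The working models there, polyhedral or spectral, are maxima of affine minorants of $\phi(\cdot,x)$. Axiom $(G2)$ of [1] includes a minorant which is exact at $y^k$, and $(G3)$ includes $m_k$. These give the two conditions in step 4. The remaining axiom $(G1)$, which enforces $\phi_k(x)=f(x)$, will not be needed.

Serious steps decrease $f$, so all $x^j$ lie in $K$. The parameter grows only by doubling, and by Lemma 4.1 only values below $T$ are doubled. Consequently, in all inner loops,

$$\delta_k\le\bar\delta:=\max\{\delta^0,\,2T\}. \tag{8}$$

## 6. Finiteness of inner loop

**Lemma 6.1.** *Every inner loop ends with a serious step.*

**Proof.** Suppose the inner loop at $x$ is infinite. By (8) it contains only finitely many doublings. So for all large $k$ we have $\delta_k=\delta$ and $\widetilde\rho_k<\widetilde\gamma$. For these $k$, aggregation and (4) with $z=y^{k+1}$ give

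$$v_{k+1}\ \ge\ m_k(y^{k+1})+\tfrac{\delta}{2}\|y^{k+1}-x\|^2\ =\ v_k+\tfrac\delta2\|y^{k+1}-y^k\|^2 .$$

Since $v_k\le\phi_k(x)\le f(x)$, it follows that $y^{k+1}-y^k\to0$.

The function $\phi(\cdot,x)-\phi_{k+1}$ is $2M$-Lipschitz, and it vanishes at $y^k$ by the cutting plane condition. Its value at $y^{k+1}$ is $(1-\widetilde\rho_{k+1})\Delta_{k+1}$. Hence

$$(1-\widetilde\gamma)\Delta_{k+1}\le 2M\|y^{k+1}-y^k\|\to0. \tag{9}$$

Letting $k\to\infty$ in (6) and using (3), we find that $x$ is critical. But then the algorithm would have stopped in step 1. $\square$

## 7. Convergence of outer loop

**Theorem 7.1** ([1, Theorem 9.1]). *Let $f$ be given by (1), with $F,F',F''$ jointly continuous, and let $\{x:f(x)\le f(x^1)\}$ be compact. Then the algorithm either stops at a critical point of $f$, or generates an infinite sequence of serious iterates $x^j$, all of whose accumulation points are critical.*

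**Proof.** By Lemma 6.1 we need only consider an infinite sequence $x^j$. The values $f(x^j)$ decrease and are bounded below, so $f(x^j)-f(x^{j+1})\to0$.

Let $\bar x$ be an accumulation point and let $\|z-\bar x\|<1$. The step accepted at $x^j$ has predicted decrease at most $\gamma^{-1}(f(x^j)-f(x^{j+1}))$. Thus (6) and (8) give

$$f(x^j)\le f(z)+\big(L+\tfrac{\bar\delta}{2}\big)\|z-x^j\|^2+\gamma^{-1}\big(f(x^j)-f(x^{j+1})\big)$$

whenever $\|z-x^j\|\le1$. Passing to the limit along a subsequence converging to $\bar x$, we obtain

$$f(\bar x)\le f(z)+\big(L+\tfrac{\bar\delta}{2}\big)\|z-\bar x\|^2 .$$

By (3), $0\in\partial f(\bar x)$. $\square$

## 8. Weaker hypotheses

Second derivatives and compactness of $K$ were used to obtain the global bound (8). Without them, a similar bound holds near each noncritical point. This suffices when combined with a trapping argument of the kind used for smooth trust region methods [4].

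**Theorem 8.1.** *Suppose only that $F$ is differentiable in $x$, with $F$ and $F'$ jointly continuous, and let $x^1$ be arbitrary. Then every inner loop is finite. If the algorithm does not stop, every accumulation point of the serious iterates is critical.*

In this setting accumulation points need not exist.

**Proof.** 1) Let $x$ range over a compact set. The constant $M$ still exists, so (4) and (5) remain valid. By uniform continuity of $\nabla h_s$, estimate (2) has the following substitute. For every $\eta>0$ there is $r\in(0,1]$ such that

$$|f(z)-\phi(z,x)|\le\eta\|z-x\|\qquad\text{whenever }\|z-x\|\le r. \tag{10}$$

2) Let $\bar x$ be noncritical. By (10) and (3), $\bar x$ does not minimize the convex function $\phi(\cdot,\bar x)$. So $\phi(\bar x+d,\bar x)<f(\bar x)$ for some $d$ with $\|d\|\le1$. As $\phi$ is continuous, there are $\epsilon>0$ and a closed ball $U$ about $\bar x$, of radius $R\in(0,1]$, such that $\phi(x+d,x)\le f(x)-\epsilon$ for $x\in U$. By convexity, $\phi(x+td,x)\le f(x)-t\epsilon$ for $t\in[0,1]$.

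Comparing $y^k$ with $x+td$ in a tangent program at $x\in U$ gives

$$\Delta_k\ge t\epsilon+\tfrac{\delta_k}{2}\big(\|y^k-x\|^2-t^2\big).$$

The choices $t=\min\{1,\|y^k-x\|\}$ and $t=\min\{1,\epsilon/\delta_k\}$ yield

$$\Delta_k\ge\epsilon\min\{1,\|y^k-x\|\},\qquad \Delta_k\ge\tfrac{\epsilon}{2}\min\{1,\epsilon/\delta_k\}. \tag{11}$$

In particular $\Delta_k>0$ at noncritical points, so the algorithm is well defined.

3) Take $M$ and $r$ for the set $U$, with $\eta=(\widetilde\gamma-\gamma)\epsilon$. If $x\in U$ and $\delta_k\ge M/r$, then $\|y^k-x\|\le r$ by (5). Now (10) and (11) give $f(y^k)-\phi(y^k,x)\le(\widetilde\gamma-\gamma)\Delta_k$, so by (7) there is no doubling. Thus, as long as the serious iterate stays in $U$, the parameter stays bounded, and by (11) we have $\Delta_k\ge c$ for a constant $c>0$.

Apply this with $\bar x$ equal to the current serious iterate. The derivation of (9) used only the constant $M$ and boundedness of $\delta_k$. An infinite inner loop would therefore give $\Delta_k\to0$, which contradicts $\Delta_k\ge c$.

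4) Suppose finally that the noncritical point $\bar x$ is an accumulation point of the $x^j$. Then $f(x^j)\downarrow f(\bar x)$. Choose $i$ with $\|x^i-\bar x\|<R/2$ and $f(x^i)-f(\bar x)<\gamma\epsilon R/2$. If $x^i,\dots,x^j\in U$, then (11) and the acceptance test give

$$\sum_{l=i}^{j}\min\{1,\|x^{l+1}-x^l\|\}\le\frac{f(x^i)-f(x^{j+1})}{\gamma\epsilon}<\frac R2<1 .$$

Each minimum therefore equals the step length, and $x^{j+1}\in U$. By induction the iterates remain in $U$. By part 3), every further serious step lowers $f$ by at least $\gamma c$. This contradicts $f(x^j)\ge f(\bar x)$. $\square$

## Conclusion

Under the hypotheses of [1], the proximity parameter is bounded above for the whole run. Inequality (6) then turns a vanishing predicted decrease into criticality, in the inner and the outer loop alike. Neither a lower bound on the parameter nor exactness of the working model at the serious iterate is required.

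## References

[1] P. Apkarian, D. Noll, O. Prot: A proximity control algorithm to minimize nonsmooth and nonconvex semi-infinite maximum eigenvalue functions, J. Convex Analysis 16 (2009) 641–666.

[2] P. Apkarian, D. Noll, L. Ravanbod: Nonsmooth trust-region algorithm with applications to robust stability of uncertain systems, arXiv:1504.00648 (2015).

[3] F. H. Clarke: Optimization and Nonsmooth Analysis, John Wiley & Sons, New York (1983).

[4] A. R. Conn, N. I. M. Gould, Ph. L. Toint: Trust-Region Methods, SIAM, Philadelphia (2000).

[5] R. Correa, C. Lemaréchal: Convergence of some algorithms for convex minimization, Math. Program. 62 (1993) 261–275.

[6] M. N. Dao, J. Gwinner, D. Noll, N. Ovcharova: Nonconvex bundle method with application to a delamination problem, arXiv:1401.6807 (2014).

[7] W. de Oliveira, J. O. Royset: Composite optimization using local models and global approximations, arXiv:2602.11594 (2026).

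[8] M. Díaz, B. Grimmer: Optimal convergence rates for the proximal bundle method, SIAM J. Optim. 33 (2023) 424–454.

[9] C. Helmberg, F. Rendl: A spectral bundle method for semidefinite programming, SIAM J. Optim. 10 (2000) 673–696.

[10] K. C. Kiwiel: An aggregate subgradient method for nonsmooth convex minimization, Math. Program. 27 (1983) 320–341.

[11] J. Liang, R. D. C. Monteiro, H. Zhang: Proximal bundle methods for hybrid weakly convex composite optimization problems, arXiv:2303.14896 (2023).

[12] F.-Y. Liao, Y. Zheng: A proximal descent method for minimizing weakly convex optimization, arXiv:2509.02804 (2025).

[13] Yu. Nesterov: Modified Gauss–Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007) 469–483.

[14] D. Noll: Cutting plane oracles to minimize non-smooth non-convex functions, Set-Valued Var. Anal. 18 (2010) 531–568.

[15] D. Noll, O. Prot, A. Rondepierre: A proximity control algorithm to minimize nonsmooth and nonconvex functions, Pac. J. Optim. 4(3) (2008).

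[16] A. Ruszczyński: Nonlinear Optimization, Princeton University Press, Princeton (2006).

[17] C. Sagastizábal: Composite proximal bundle method, Math. Program. 140 (2013) 189–233.
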